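# The Linearization Errors of the Real-Time Iteration Scheme Estimate the Small Noise Correction to Nominal NMPC

Claude

*Autonomous unpublished manuscript*

## Abstract

When noise acts on a plant, the real-time iteration scheme with shift commits a fresh linearization error at every sample. We show that these errors, averaged over time and summed along the horizon, estimate the terms by which the stochastic optimality conditions differ from the nominal ones.

We study the long-run average cost of a smooth system near a controllable steady state. The stage cost is positive definite, and there are no inequality constraints. The noise is additive, i.i.d., of mean zero and bounded by a small $\sigma$, and the horizon is at least a multiple of $\log(1/\sigma)$.

For the exact Hessian we compute the $\sigma^4$ term of the scheme's loss against the optimal controller. It can be smaller than that of fully converged nonlinear model predictive control (NMPC). Feeding back the averaged errors removes the bias part of this term. If the third moments of the noise vanish, no controller that is affine in the newest measurement has a smaller $\sigma^4$ term. With two iterations per sample the loss drops to $O(\sigma^6)$. With more iterations and polynomial regression it drops to any prescribed order, provided the support of the noise is rich enough.

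## 1 Introduction

The real-time iteration (RTI) scheme makes NMPC fast by not solving its optimization problems. At each sample it takes one Newton type step, applies the first control, and shifts the result to initialize the next step. Diehl, Findeisen, Allgöwer, Bock and Schlöder [DFA+05] proved its nominal stability. In their analysis and in later ones [LNK20, ZTD21, NA23], the error left by the step is a disturbance to be bounded, and an exact deterministic solution is the benchmark.

Under persistent noise the steps do not die out, and this benchmark is no longer optimal. Converged NMPC ignores future disturbances, which in general costs an amount of fourth order in the noise level [MBLD24]. We therefore ask: *what do the errors of the real-time iteration measure, and can they make the scheme better than the controller that it approximates?*

### 1.1 Discrete Time NMPC with Noise

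We consider the system
$$x^{k+1}=f(x^k,u^k)+\sigma\xi^{k+1},\qquad x^k\in\mathbb R^{n_x},\ u^k\in\mathbb R^{n_u}.\tag{1}$$

**Assumption 1** The model $f$ and the stage cost $L$ are $C^\infty$ and vanish at the origin. There is an $\ell>0$ with $L(x,u)\ge\ell(|x|^2+|u|^2)$ everywhere. The linearization $(A,B)$ of $f$ at the origin is controllable.

**Assumption 2** The $\xi^k$ are independent copies of a random vector $\xi$ with $\mathbb E\xi=0$ and $|\xi|\le1$.

A controller chooses $u^k$ as a measurable function of $x^0,\dots,x^k$. Its average cost is
$$\Lambda:=\operatorname{av}\mathbb E L(x^k,u^k),\qquad\text{where}\quad \operatorname{av}t^k:=\limsup_{T\to\infty}\frac1T\sum_{k<T}t^k .$$
Let $\Lambda^*$ be the infimum over all controllers, including those that know the law of $\xi$. We call $\Lambda-\Lambda^*$ the *loss*. The optimization problem is that of [DFA+05].

**Definition 1.1 ($P(x)$)** Minimize $\sum_{i=0}^NL(s_i,q_i)$ subject to $s_0=x$ and $s_{i+1}=f(s_i,q_i)$ for $i=0,\dots,N$, where $s_{N+1}:=0$.

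*Ideal NMPC* applies the first control of the exact solution of $P(x^k)$.

### 1.2 Principal Results

In Section 4 we construct a nearly optimal feedback $Kx+\pi_2(x)+\sigma^2b+\dots$, where $\pi_2$ is quadratic. A small deviation $v$ from it costs about $\frac12|v|_G^2:=\frac12v^TGv$. Put
$$a:=\mathbb E\pi_2(\xi),\qquad V:=\mathbb E|\pi_2(\xi)-a|_G^2 .$$
For small $\sigma$, horizons of at least logarithmic length and a start near the origin, Theorem 6.2 gives the following losses up to $O(\sigma^5)$.

| Controller | Loss |
|---|---|
| ideal NMPC | $\frac12\sigma^4\lVert b\rVert_G^2$ |
| plain RTI, exact Hessian | $\frac12\sigma^4(\lVert a+b\rVert_G^2+V)$ |
| centered RTI, exact Hessian | $\frac12\sigma^4V$ |

The centered RTI adds cumulative sums of its own averaged errors to the right-hand side of the Newton system. If $\xi$ has vanishing third moments, its constant is the best possible for any feedback phase that is affine in the measured state (Theorem 6.3). Theorem 6.1 gives the higher orders reached with several iterations per sample.

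### 1.3 Organisation of the Paper

Section 2 defines the schemes, and Section 3 bounds their iterates uniformly in $N$. Section 4 relates linearization errors to the stochastic problem. Section 5 shows that the correction can be learned in closed loop. Section 6 contains the main theorems and an example.

## 2 Real-Time Iterations with Error Averaging

### 2.1 Newton Type Iterations and their Errors

Let $H(s,q,\lambda):=L(s,q)+\lambda^Tf(s,q)$. We split the primal-dual vector $w=(\lambda_0,w_0,\dots,w_N)$ into the *head* $\lambda_0$ and the *blocks* $w_i=(s_i,q_i,\lambda_{i+1})$. The Lagrangian of $P(x)$ is
$$\mathcal L_x(w)=\lambda_0^Tx+\sum_{i=0}^N\big(H(w_i)-\lambda_i^Ts_i\big).$$
Its gradient has head $x-s_0$ and blocks
$$\nabla H(w_i)-(\lambda_i,0,s_{i+1}).\tag{2}$$
The shift is $Sw:=(\lambda_1,w_1,\dots,w_N,0)$. The iteration matrix $J(w)$ arises from $\nabla^2\mathcal L_x(w)$ by replacing each $\nabla^2H(w_i)$ with an approximation $M(w_i)$.

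**Assumption 3** $M$ is smooth and $M(0)=\nabla^2H(0)$.

This covers the exact Hessian, the Gauss-Newton choice that omits second derivatives of $f$, and the constant matrix $J_0:=J(0)$. Assumptions 1–3 hold throughout the paper.

Given a *correction* $c$ with zero head, we iterate
$$w'=w-J(w)^{-1}\big(\nabla\mathcal L_x(w)+c\big).\tag{3}$$
By (2), the new residual $\nabla\mathcal L_x(w')+c$ has zero head and blocks $e(w_i,w_i')$, where
$$e(y,y'):=\nabla H(y')-\nabla H(y)-M(y)(y'-y)\tag{4}$$
is the *linearization error*. Both $e$ and its derivative vanish at $(0,0)$.

### 2.2 The Algorithm

Fix $p\ge1$ and $d\ge0$. Let $\operatorname{sat}$ be the Euclidean projection onto the ball of radius $\sigma$. The scheme RTI$(p,d)$ works as follows at time $k$.

1. **Preparation:** Set $g_0^k:=0$. For $i=0,\dots,N$, let $g^k_{i+1}$ be a vector polynomial $g$ of degree at most $d$ that minimizes
$$\sum_{l=1}^{k-1}\big|g(x^{l-1})-g_i^k(x^l)-e_i^l\big|^2.\tag{5}$$
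Ties are resolved by the smallest coefficient norm.
2. **Feedback Response:** Set $c_i^k:=\operatorname{sat}g_i^k(x^k)$. Starting from $w^k$, take $p$ steps (3) with $x=x^k$ and $c=c^k$. Call the result $z^k$ and apply its component $q_0$ as $u^k$.
3. **Transition:** Record $e_i^k:=e(w_i^k,z_i^k)$ and set $w^{k+1}:=Sz^k$.

The normal equations of (5) need only running sums. The only information about the noise that is used is the bound $\sigma$. For $d=0$ we simply have
$$g_i^k=\bar e_0^k+\dots+\bar e_{i-1}^k,$$
where $\bar e^k$ is the mean of $e^1,\dots,e^{k-1}$.

We also consider two schemes with $p=1$ and $M=\nabla^2H$:

- The *plain RTI* of [DFA+05] uses $c^k=0$.
- The *centered RTI* uses $d=0$ and $c_i^k:=\operatorname{sat}g_{i+1}^k=\operatorname{sat}(\bar e^k_0+\dots+\bar e^k_i)$.

In both, $c^k$ is known before $x^k$, so $u^k$ is affine in $x^k$. Centering needs only one more evaluation of $\nabla H$ per sample, because the values $\nabla H(z_i^k)$ with $i\ge1$ enter the next step anyway.

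### 2.3 Connection to Existing Approaches

The loss of the RTI against the deterministic optimum was bounded in [DBS05]. Na and Anitescu [NA23] showed that a one-step scheme tracks that optimum with an error exponentially small in the horizon.

The fourth order loss of nominal feedback goes back to Fleming's small noise expansions [Fle71]. It was proved for finite horizon MPC in [MCGW20, MBLD24]. These are the closest results to ours, and they assume exact optimization.

If the moments of the noise and high derivatives of the model are available, power series methods give the optimal feedback to any order [Alb61, SU04]. We use this classical construction in Lemma 4.1, for the analysis only. Corrections computed from a noise model have been combined with deterministic trajectory optimization in [AJ13, HTLV17].

Additive corrections to gradients and constraints also occur in modifier adaptation [MCB09], where they compensate model mismatch. The regression (5) is of least squares temporal difference type [BB96].

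To our knowledge, the new points are that the Newton errors supply the stochastic correction, the loss constants of the two one-step schemes, and the optimality of the centered one.

## 3 Horizon Independent Bounds on the Iterates

We use the norms
$$\|w\|:=\max\{|\lambda_0|,\max_i|w_i|\},\qquad\|w\|_\theta:=\max\{|\lambda_0|,\max_i\theta^i|w_i|\}.$$
Constants $C$ are deterministic. They may depend on $f,L,M,p,d$ and the law of $\xi$, but never on $\sigma$, $N$ or the stage $i$. The first lemma is a standard consequence of the decay of inverses of band matrices [DMS84].

**Lemma 3.1 (Uniform Regularity)** There is a $\theta\in(0,1)$ with the following property. For $N\ge n_x$ and all $w,\tilde w$ in a fixed small $\|\cdot\|$-ball about zero, $J(w)^{-1}$ is bounded by $C$ in both norms, and
$$\|w-\tilde w\|_\theta\le C\|\nabla\mathcal L_x(w)-\nabla\mathcal L_x(\tilde w)\|_\theta.\tag{6}$$

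*Proof:* Linearize the constraints at the origin. By controllability, a right-hand side in the constraint with multiplier $\lambda_i$ can be produced by variables in the $n_x$ stages starting at $\min\{i,N+1-n_x\}$. These windows have bounded overlap. Hence the constraint Jacobian has a right inverse whose Euclidean norm is bounded uniformly in $N$. Since $\nabla^2L(0)\succ0$, the Schur complement formula bounds $J_0^{-1}$ in this norm too.

For a small fixed $\alpha>0$ we have
$$J_0^{-1}=\alpha J_0\sum_{j\ge0}(I-\alpha J_0^2)^j.$$
The terms decay geometrically and have bandwidth $O(j+1)$. So block $(i,j)$ of $J_0^{-1}$ is $O(\rho^{|i-j|})$ for some $\rho<1$. For $\theta\in(\rho,1)$, this bounds $J_0^{-1}$ in both norms.

Both $J(w)$ and $\int_0^1\nabla^2\mathcal L_x(\tilde w+t(w-\tilde w))\,dt$ differ from $J_0$ by small block diagonal matrices. A Neumann series completes the proof. ∎

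Put $\nu:=2^p$ if $M=\nabla^2H$, and $\nu:=p+1$ otherwise. Fix $r:=2\nu+d+3$.

**Definition 3.1 (Small Noise)** A statement holds *for small noise* if there are $\sigma_0,\varrho_0>0$ such that it holds whenever
$$0<\sigma\le\sigma_0,\qquad\theta^N\le\sigma^r,\qquad|x^0|+\|w^0\|\le\varrho_0 .$$

The middle condition says that $N$ is at least a fixed multiple of $\log(1/\sigma)$. For a closed-loop sequence, $t^k=O(\sigma^j)$ means that $\limsup_k\|t^k\|\le C\sigma^j$ almost surely. We write $O_\theta$ when the norm is $\|\cdot\|_\theta$.

Let $\frac12x^TPx$ and $Kx$ be the value function and feedback of the infinite horizon linear-quadratic problem with data $A$, $B$, $\nabla^2L(0)$. Put
$$\Phi:=A+BK,\qquad G:=\nabla_u^2L(0)+B^TPB.$$
Then $P\succ0$, $G\succ0$, and $\Phi$ is a strict contraction in the norm $|\cdot|_P$.

**Lemma 3.2 (Size of the Iterates)** For small noise and any corrections with $\|c^k\|\le\sigma$, the iterates are well-defined and bounded by $C(\varrho_0+\sigma)$. Moreover,
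$$x^k,\ w^k,\ z^k=O(\sigma),\qquad\nabla\mathcal L_{x^k}(z^k)+c^k=O(\sigma^\nu).\tag{7}$$
The same bounds hold for ideal NMPC, with $z^k$ the exact primal-dual solution and zero residual.

*Proof:* Drop the index $k$ and let $t:=|x|+\|w\|+\sigma$ be small. The first residual is $O(t)$, and each step is bounded by $C$ times the current residual. By (4), a step multiplies the norm of the residual by $O(t)$. For the exact Hessian it squares this norm, up to a constant. Hence $z=O(t)$, with residual $O(t^\nu)$. It follows that
$$z=-J_0^{-1}(x,0,\dots,0)+O(\sigma+t^2).$$

The vector with head $Px$ and blocks $(\Phi^ix,K\Phi^ix,P\Phi^{i+1}x)$ solves $J_0w=-(x,0,\dots,0)$, except in the last block. Lemma 3.1 therefore gives $u=Kx+O(\theta^N|x|+\sigma+t^2)$. So, for some $\rho_1<1$,
$$|x^+|_P\le\rho_1|x|_P+C(\sigma+t^2),\qquad\|w^+\|\le C(|x|_P+\sigma+t^2).$$
For a small fixed $\beta>0$, the quantity $n:=|x|_P+\beta\|w\|$ satisfies $n^+\le\rho_2n+C(\sigma+n^2)$ with $\rho_2<1$. This proves the bounds.

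For small $x$, controllability and the implicit function theorem give a feasible point of $P(x)$ with cost $O(|x|^2)$. By Assumption 1, minimizers exist and have Euclidean norm $O(|x|)$. At a minimizer the constraint Jacobian still has a bounded right inverse, so multipliers exist and are $O(|x|)$. The solution is unique by (6), and the preceding argument applies to it. ∎

## 4 The Stochastic Problem and its Mean Trajectory

### 4.1 The Optimal Average Cost

**Lemma 4.1 (Approximate Bellman Equation)** There are polynomials $h(x,\sigma)$ and $\gamma(\sigma)=O(\sigma^2)$, and a smooth function $\pi(x,\sigma)$ near the origin, such that
$$Q(x,u):=L(x,u)+\mathbb Eh(f(x,u)+\sigma\xi,\sigma)$$
satisfies
$$\nabla_uQ(x,\pi)=0,\qquad Q(x,\pi)=h(x,\sigma)+\gamma(\sigma)+O((|x|+|\sigma|)^{r+1}).\tag{8}$$
Here $h-\frac12x^TPx$ has only terms of degree at least three, and
$$\pi(x,\sigma)=Kx+\pi_2(x)+\sigma^2b+O((|x|+|\sigma|)^3).\tag{9}$$
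The quadratic map $\pi_2$ and the vector $b$ do not depend on $r$.

*Proof:* Start with $h=\frac12x^TPx$ and $\gamma=\frac12\sigma^2\mathbb E|\xi|_P^2$. Since $\nabla_u^2Q=G$ at the origin, the first equation in (8) defines $\pi$ implicitly. By the Riccati equation, the residual of the second equation has order three.

We keep $h$ and $\gamma$ free of terms linear in $\sigma$. Because $\mathbb E\xi=0$, the $\sigma$-derivatives of $Q$, of $\pi$ and of the residual then vanish at $\sigma=0$.

Suppose the residual has order $n\ge3$. Add $\gamma_n\sigma^n$ to $\gamma$, and add to $h$ a homogeneous polynomial $h_n$ of degree $n$ with $h_n(0,\sigma)=0$. Then $\pi$ changes at order $n-1$. By stationarity, the part of degree $n$ of the residual decreases by
$$h_n(x,\sigma)-\mathbb Eh_n(\Phi x+\sigma\xi,\sigma)+\gamma_n\sigma^n.$$
This linear map preserves the absence of terms linear in $\sigma$, and it is block triangular with respect to the degree in $x$. Its diagonal blocks are the identity in degree zero and $\varphi\mapsto\varphi-\varphi\circ\Phi$ in positive degrees. They are invertible because $\Phi$ is a contraction. So the part of degree $n$ can be cancelled.

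Induction gives (8). The expansion (9) follows from $\partial_\sigma\pi(x,0)=0$, and it involves $h$ only up to degree three. ∎

We now suppress the argument $\sigma$ in $h$ and $\pi$, and write $v^k:=u^k-\pi(x^k)$.

**Lemma 4.2 (Loss and Control Error)** For small noise, $\Lambda^*=\gamma+O(\sigma^r)$, and the following hold.

(a) Suppose a closed loop stays in a sufficiently small fixed ball, with $x^k=O(\sigma)$ and $v^k=O(\sigma^j)$ for some $j\ge1$. Then
$$\Lambda-\Lambda^*=\tfrac12\operatorname{av}\mathbb E|v^k|_G^2+O(\sigma^{2j+1}+\sigma^r).$$

(b) For each $\eta\in(0,1)$ there are $\tau,C_\eta>0$ such that, for sufficiently small $\sigma$, every controller satisfies
$$\Lambda-\Lambda^*\ge\operatorname{av}\mathbb E\Big[\mathbf 1_{|x^k|\le\tau}\min\big\{\tfrac{1-\eta}2|v^k|_G^2,\ \tau\big\}\Big]-C_\eta\sigma^r.$$

The proof is a verification argument and is given in the appendix.

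### 4.2 What the Linearization Errors Measure

Define a Markov chain by $X_0=x$ and $X_{i+1}=f(X_i,\pi(X_i))+\sigma\xi^{i+1}$. For small $|\sigma|$, its transition maps are uniform contractions of a fixed small $|\cdot|_P$-ball. We choose $\varrho_0$ so that the states in Lemma 3.2 stay in this ball. Put
$$Y(x):=\big(x,\ \pi(x),\ \mathbb E\nabla h(X_1)\big),$$
$$m_i(x):=\mathbb EY(X_i),\qquad\Gamma_i(x):=\mathbb E\nabla H(Y(X_i))-\nabla H(m_i(x)).$$
The *mean trajectory* $m(x)$ has head $\nabla h(x)$ and blocks $m_i(x)$. The vector $\Gamma(x)$ has zero head and blocks $\Gamma_i(x)$.

**Theorem 4.3 (Mean Trajectory and Linearization Errors)** On this ball, the following hold.

(a) Each derivative of $m_i$ in $(x,\sigma)$ is bounded, and $m_i=O(|x|+|\sigma|)$. The function $\Gamma_i$ and each of its $x$-derivatives are $O(\sigma^2)$. All bounds are uniform in $i$.

(b) The mean trajectory nearly solves the corrected optimality conditions:
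$$\|\nabla\mathcal L_x(m(x))+\Gamma(x)\|_\theta\le C\big((|x|+|\sigma|)^r+\theta^N\big).\tag{10}$$

(c) We have $\Gamma_0=0$ and the exact identity
$$\Gamma_{i+1}(x)=\mathbb E\Big[\Gamma_i(X_1)+e\big(m_{i+1}(x),\,m_i(X_1)\big)\Big].\tag{11}$$

*Proof:* (a) A derivative of $X_{i+1}$ in $(x,\sigma)$ equals the Jacobian of the transition map times the same derivative of $X_i$, plus a polynomial in lower derivatives with bounded coefficients. The Jacobians are uniform contractions. By induction on the order, each derivative is bounded uniformly in $i$ and in the noise. The same then holds for $m_i$ and $\Gamma_i$. Also, $m_i=0$ at $(x,\sigma)=0$.

At $\sigma=0$, the vector $Z:=Y(X_i)$ is deterministic. There $\Gamma_i=0$ and
$$\partial_\sigma\Gamma_i=\mathbb E[\nabla^2H(Z)\,\partial_\sigma Z]-\nabla^2H(Z)\,\mathbb E\partial_\sigma Z=0.$$
Taylor's formula in $\sigma$ gives the claim.

(b) The remainder in (8) is smooth, so we may differentiate it. This yields
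$$\nabla H(Y(x))=(\nabla h(x),\,0,\,\mathbb EX_1)+O((|x|+|\sigma|)^r).$$
Evaluate this at $X_i=O(|x|+|\sigma|)$ and take expectations. The components of $m(x)$ are $\lambda_i=\mathbb E\nabla h(X_i)$ and $s_i=\mathbb EX_i$. Thus block (2) equals $-\Gamma_i(x)+O((|x|+|\sigma|)^r)$ for $i<N$. The last block also contains $\mathbb EX_{N+1}$, which carries the weight $\theta^N$. The head vanishes.

(c) The Markov property gives $\mathbb Em_i(X_1)=m_{i+1}(x)$ and
$$\Gamma_{i+1}(x)=\mathbb E\big[\Gamma_i(X_1)+\nabla H(m_i(X_1))\big]-\nabla H(m_{i+1}(x)).$$
By the first of these equations, the term containing $M$ in (4) has mean zero. This proves (11). ∎

The shift is essential for (11). The block $m_{i+1}(x)$ belongs to the shifted old trajectory, and $m_i(X_1)$ belongs to the new one. The step between them has mean zero, so its mean linearization error does not depend on $M$. These means add up to exactly the term $\Gamma$ that nominal NMPC omits.

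## 5 Convergence of the Averaged Errors

The algorithm observes errors along its own iterates, not along $m$. We show that this difference enters the estimate only with a factor $\sigma$.

**Assumption 4** No nonzero polynomial of degree at most $d$ vanishes on the support of $\xi$.

This is automatic for $d=0$. It holds for every $d$ if $\xi$ has a density.

**Lemma 5.1 (Accuracy of the Regression)** Let Assumption 4 hold. Suppose that the corrections depend causally on the states and satisfy $\|c^k\|\le\sigma$. Put
$$D:=\limsup_k\|z^k-m(x^k)\|_\theta,\qquad\omega:=\sigma D+\sigma^{d+3}.$$
Then, for small noise, almost surely
$$\limsup_k\theta^i|g_i^k(x^k)-\Gamma_i(x^k)|\le C\omega,\qquad i=0,\dots,N.\tag{12}$$

*Proof:* We use three steps, and the fact that averages of bounded martingale differences tend to zero almost surely.

*Step 1: The data.* Put
$$\hat x^l:=f(x^{l-1},\pi(x^{l-1}))+\sigma\xi^l,\qquad\hat e_i^l:=e\big(m_{i+1}(x^{l-1}),m_i(\hat x^l)\big).$$
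Since $v^l$ is a component of $z_0^l-m_0(x^l)$, we have $\limsup_l|x^l-\hat x^l|\le CD$. The shift gives $w_i^l=z_{i+1}^{l-1}$ for $i<N$, and the last block has weight $\theta^N\le\sigma^r$. Hence
$$\limsup_l\theta^i\big(|w_i^l-m_{i+1}(x^{l-1})|+|z_i^l-m_i(\hat x^l)|\big)\le C(D+\sigma^r).$$
All four arguments are $O(\sigma)$, and on a ball of that size $e$ has Lipschitz constant $O(\sigma)$. Therefore $\limsup_l\theta^i|e_i^l-\hat e_i^l|\le C\omega$.

By (11), the vectors
$$\mu_i^l:=\Gamma_i(\hat x^l)+\hat e_i^l-\Gamma_{i+1}(x^{l-1})$$
are bounded martingale differences in $l$.

Let $T_i$ be the Taylor polynomial of degree $d$ of $\Gamma_i$ at $x=0$. Theorem 4.3(a) gives $\Gamma_i-T_i=O(\sigma^{d+3})$ for $|x|\le C\sigma$. With $\varphi_i^k:=g_i^k-T_i$ we can write
$$g_i^k(x^l)+e_i^l-T_{i+1}(x^{l-1})=\varphi_i^k(x^l)+\mu_i^l+t_i^l,\tag{13}$$
where
$$t_i^l:=e_i^l-\hat e_i^l+T_i(x^l)-\Gamma_i(\hat x^l)+(\Gamma_{i+1}-T_{i+1})(x^{l-1}).$$
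The preceding bounds give $\limsup_l|t_i^l|\le C\theta^{-i}\omega$.

*Step 2: Excitation.* Let $\psi(x)$ be the vector of monomials of degree at most $d$ in $x/\sigma$. We have $x^l/\sigma=y+\xi^l$, where $y$ is determined by the past and eventually $|y|\le C$. By Assumption 4, the conditional expectation of $\psi(x^l)\psi(x^l)^T$ is positive definite. It is a continuous function of $y$ that does not depend on $\sigma$.

By compactness and the martingale law of large numbers, the averaged Gram matrices of (5) are eventually bounded below by $I/C$. The averages of $\psi(x^{l-1})(\mu_i^l)^T$ tend to zero. Hence the least squares fit to the data $\mu_i^l$ tends to zero.

*Step 3: Induction along the horizon.* Let $\beta_i$ be the upper limit in $k$ of the root mean square of $\varphi_i^k(x^{l-1})$ over $1\le l<k$. Then $\beta_0=0$. If $\beta_i$ is finite, Step 2 shows that the coefficients of $\varphi_i^k$ stay bounded. Replacing $x^{l-1}$ by $x^l$ exchanges a single term, and so does not change $\beta_i$.

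The polynomial $\varphi_{i+1}^k$ is the least squares fit to the data (13), and orthogonal projection does not increase the root mean square. Thus
$$\beta_{i+1}\le\beta_i+C\theta^{-i}\omega,\qquad\text{so}\qquad\beta_i\le C\theta^{-i}\omega .$$
By Step 2, the coefficients of $\varphi_i^k$ in the basis $\psi$ are asymptotically bounded by $C\beta_i$. Since $x^k=O(\sigma)$, this proves (12). ∎

## 6 Closed-Loop Loss of the Real-Time Iteration Schemes

### 6.1 Several Iterations: Arbitrary Order

**Theorem 6.1 (Loss of RTI$(p,d)$)** Under Assumptions 1–4 and for small noise, RTI$(p,d)$ satisfies
$$\Lambda-\Lambda^*=O(\sigma^{2j}),\qquad j:=\min\{\nu,\,d+3\}.$$
Here $\nu=p+1$ in general, and $\nu=2^p$ for the exact Hessian.

*Proof:* Since $|\Gamma_i|\le C\sigma^2\le\sigma$, saturation does not increase the distance to $\Gamma_i(x^k)$. Combining (6), (7), (10) and (12) gives
$$D\le C(\sigma^\nu+\sigma^{d+3}+\sigma D).$$
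The number $D$ is finite, so $D\le C\sigma^j$ for small $\sigma$. In particular $v^k=O(\sigma^j)$, and Lemma 4.2(a) applies. ∎

Two iterations and plain averages thus give a loss of $O(\sigma^6)$. If $\xi$ has a density, RTI$(p,p-2)$ gives $O(\sigma^{2p+2})$ for every $p\ge2$. Both statements hold for the constant matrix $J_0$. In that case one factorization serves all Newton type steps, and only first derivatives are evaluated online.

### 6.2 One Iteration: Exact Constants

**Theorem 6.2 (Fourth Order Losses)** For small noise,
$$\Lambda-\Lambda^*=O(\sigma^5)+\frac{\sigma^4}2\cdot\begin{cases}|b|_G^2&\text{for ideal NMPC},\\ |a+b|_G^2+V&\text{for the plain RTI},\\ V&\text{for the centered RTI}.\end{cases}$$

*Proof:* By Lemma 4.2(a), it suffices to show that $v^k$ equals, up to $O(\sigma^3)$,
$$-\sigma^2b,\qquad-\sigma^2\big(\pi_2(\xi^k)+b\big),\qquad-\sigma^2\big(\pi_2(\xi^k)-a\big)\tag{14}$$
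in the three cases.

Let $m^0$ and $\pi^0$ denote $m$ and $\pi$ at noise level zero. By (10),
$$\nabla\mathcal L_x(m^0(x))=O_\theta(\sigma^r)\qquad\text{for }|x|\le C\sigma.\tag{15}$$
For ideal NMPC, (6) gives $u^k=\pi^0(x^k)+O(\sigma^r)$. The first formula in (14) now follows from (9).

*Step 1: The leading linearization error.* Let $m^{(1)}$ and $m^{(2)}$ be the linear and quadratic Taylor terms of $m^0$. Define $\varepsilon(\xi)$ to have zero head and blocks
$$\varepsilon_i(\xi):=\tfrac12\nabla^3H(0)\big[m^{(1)}_i(\xi),m^{(1)}_i(\xi)\big].$$
Expand (15) at $x=\pm\sigma\xi$ and add the two equations. This gives $J_0m^{(2)}(\xi)+\varepsilon(\xi)=O_\theta(\sigma)$. By Lemma 3.1,
$$\text{the component }q_0\text{ of }J_0^{-1}\varepsilon(\xi)\text{ is }-\pi_2(\xi)+O(\sigma).\tag{16}$$

Both one-step schemes satisfy
$$\nabla\mathcal L_{x^k}(z^k)=e^k-c^k,\tag{17}$$
where $e^k$ is given a zero head. By (7), both $e^k$ and $\bar e^k$ are $O(\sigma^2)$. Since $(i+1)\theta^i$ is bounded, $c^k=O_\theta(\sigma^2)$. Then (6), (10) and (15) give
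$$z^k-m^0(x^k)=O_\theta(\sigma^2),\qquad z^k-m(x^k)=O_\theta(\sigma^2).\tag{18}$$

Put $F(x):=f(x,\pi^0(x))$. Then $m^0_{i+1}=m^0_i\circ F$ and $x^k=F(x^{k-1})+\sigma\xi^k+O(\sigma^2)$. So the blocks of $z^k-w^k$ equal $\sigma m_i^{(1)}(\xi^k)$ up to $O_\theta(\sigma^2)$. All iterates are $O(\sigma)$ in the unweighted norm, and Taylor expansion of (4) yields
$$e^k=\sigma^2\varepsilon(\xi^k)+O_\theta(\sigma^3).\tag{19}$$
For the same reason, (18) shows that for $\tilde m=m$ and for $\tilde m=m^0$,
$$J_0\big(z^k-\tilde m(x^k)\big)=\nabla\mathcal L_{x^k}(z^k)-\nabla\mathcal L_{x^k}(\tilde m(x^k))+O_\theta(\sigma^3).\tag{20}$$

*Step 2: The plain RTI.* Take $\tilde m=m^0$. By (15), (17) and (19), the right-hand side of (20) is $\sigma^2\varepsilon(\xi^k)+O_\theta(\sigma^3)$. By (16),
$$u^k=\pi^0(x^k)-\sigma^2\pi_2(\xi^k)+O(\sigma^3).$$
Together with (9), this is the second formula in (14).

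*Step 3: The centered RTI.* By (18) and Lemma 5.1 with $d=0$, the blocks $g_i^k$ equal $\Gamma_i(x^k)$ up to $O_\theta(\sigma^3)$. We have $g_{i+1}^k=g_i^k+\bar e_i^k$, and $\Gamma_i(x^k)+\bar e_i^k=O(\sigma^2)$ eventually lies inside the saturation ball. Therefore
$$c^k=\Gamma(x^k)+\bar e^k+O_\theta(\sigma^3).$$
By (19) and the law of large numbers, $\bar e^k=\sigma^2\mathbb E\varepsilon(\xi)+O_\theta(\sigma^3)$.

Now take $\tilde m=m$. By (10), (17) and (19), the right-hand side of (20) is
$$\sigma^2\big(\varepsilon(\xi^k)-\mathbb E\varepsilon(\xi)\big)+O_\theta(\sigma^3).$$
With (16), this gives the third formula in (14). ∎

The remaining constant $V$ is the price of an affine feedback phase. Call a controller *prepared* if $u^k=u_0^k+K^kx^k$, where $u_0^k$ and $K^k$ are arbitrary measurable functions of $x^0,\dots,x^{k-1}$. Its preparation may use the law of the noise and unlimited computation.

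**Theorem 6.3 (Optimality of the Centered RTI)** Suppose that all third moments of $\xi$ vanish and that $|x^0|\le\varrho_0$. As $\sigma\to0$, the infimum of the loss over all prepared controllers is $\frac12\sigma^4V+o(\sigma^4)$.

*Proof:* The centered RTI gives the upper bound. For the lower bound, fix $\eta\in(0,1)$. We need only consider prepared controllers with $\Lambda\le\Lambda^*+\sigma^2$, and these satisfy $\operatorname{av}\mathbb E|x^k|^2\le C\sigma^2$.

The prediction $y^k:=x^k-\sigma\xi^k$ is determined by the past. Markov's inequality gives
$$\operatorname{av}\mathbb P(|y^k|>\sqrt\sigma)\le C\sigma .$$
If $|y^k|\le\sqrt\sigma$, Taylor expansion of $\pi$ at $y^k$ gives
$$v^k=\sigma^2\big(\alpha(\xi^k)-\pi_2(\xi^k)+R\big),\qquad|R|\le C\sqrt\sigma,$$
with an affine map $\alpha$ determined by the past. On this event, the conditional expectation of the integrand in Lemma 4.2(b) is $\sigma^4$ times
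$$\mathbb E\min\big\{\tfrac{1-\eta}2|\alpha(\xi)-\pi_2(\xi)+R|_G^2,\ \tau\sigma^{-4}\big\}.\tag{21}$$

On the finite dimensional space of affine functions of $\xi$, the $L^\infty$ and $L^2$ norms are equivalent. Hence $|\alpha(\xi)|\ge\frac12\|\alpha\|_{L^2}$ with a probability that is bounded below independently of $\alpha$. For small $\sigma$ there are two cases.

a) If $\|\alpha\|_{L^2}$ exceeds a sufficiently large constant, then (21) is at least $V$.

b) Otherwise the truncation in (21) is inactive. Since the third moments vanish, $\pi_2-a$ is orthogonal to all affine functions. So (21) is at least $\frac{1-\eta}2V-C_\eta\sqrt\sigma$.

By Lemma 4.2(b), the loss is at least $\sigma^4\big(\frac{1-\eta}2V-C_\eta\sqrt\sigma\big)$, uniformly over the controllers considered. Let $\sigma\to0$ and then $\eta\to0$. ∎

### 6.3 Discussion

A scalar example shows how the three constants compare. Let
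$$f=Ax+u+\tfrac12x^2,\qquad L=\tfrac12(\ell_xx^2+\ell_uu^2),$$
and let $\xi$ be uniform on $[-1,1]$. Given $\Phi\in(-1,1)$, take $\ell_u$ large and put $A=\Phi(1+1/\ell_u)$ and $\ell_x=1-A\Phi>0$. Then $P=1$, $G=1+\ell_u$, and the closed-loop pole is $\Phi$.

Write the cubic part of $h$ as $h_3x^3+h_1\sigma^2x$. Equation (8) gives $h_3=\Phi/2+\Phi^3h_3$ and $h_1=\Phi(h_3+h_1)$. Stationarity in $u$ then gives
$$\pi_2(x)=-\frac{(1+2\Phi^3)\,x^2}{2G(1-\Phi^3)},\qquad b=-\frac{\Phi}{2G(1-\Phi)(1-\Phi^3)}.$$
Hence $V=\frac45|a|_G^2$ and, if $a\ne0$,
$$\frac ba=\frac{3\Phi}{(1-\Phi)(1+2\Phi^3)}.$$
The leading losses, in units of $\frac12\sigma^4|a|_G^2$, are as follows.

| $\Phi$ | ideal NMPC | plain RTI | centered RTI |
|---|---|---|---|
| $-0.5$ | 1.78 | 0.91 | 0.80 |
| $0$ | 0 | 1.80 | 0.80 |
| $0.9$ | 120.7 | 144.4 | 0.80 |

In the first row, iterating the unmodified scheme to convergence almost doubles its loss. In the second, ideal NMPC is best. As $\Phi\to1$, that is, for a closed loop that is slow compared with the sampling, the leading loss of ideal NMPC exceeds that of the centered RTI by a factor of order $(1-\Phi)^{-2}$.

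These statements concern the loss. The total cost has the same $\sigma^2$ term for all three controllers. The results are asymptotic, and we do not estimate how long the averages need to settle. Inequality constraints and state dependent noise are not covered.

## 7 Summary and Conclusions

Along the mean trajectory of a stochastically optimal controller, the shifted old prediction is the conditional mean of the new one. The mean linearization errors between the two add up to the term missing from the nominal optimality conditions. Near a steady state and for small noise, a real-time iteration can learn this term from its own steps.

With one exact Newton step per sample and vanishing third moments, this gives the best fourth order loss that an affine feedback phase allows. With two steps it gives a loss of $O(\sigma^6)$, whereas ideal NMPC has a loss of exactly fourth order whenever $b\neq0$. More steps and regression of higher degree give any order for which Assumption 4 holds.

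## Appendix: Proof of Lemma 4.2

Write $x^+=f(x,u)+\sigma\xi$ and $v=u-\pi(x)$. Near the origin, (8) and Taylor expansion in $u$ give
$$L(x,u)+\mathbb Eh(x^+)-h(x)=\gamma+\tfrac12|v|_G^2+O\big((|x|+|v|+\sigma)|v|^2+(|x|+\sigma)^{r+1}\big).\tag{22}$$
Average this along a closed loop as in (a). The bounded terms in $h$ telescope, and Fatou's lemma carries the almost sure bounds over to expectations. This proves (a) with $\gamma$ in place of $\Lambda^*$. Applied to the feedback $\pi$, it gives $\Lambda^*\le\gamma+O(\sigma^r)$.

It remains to prove (b) with $\gamma$ in place of $\Lambda^*$. The case $\eta=\frac12$ then gives $\Lambda^*\ge\gamma-O(\sigma^r)$, and all claims follow.

Near the origin we have $|x^+|_P\le\rho_1|x|_P+C(|v|+\sigma)$ with $\rho_1<1$. Hence, for some $\rho_2<1$,
$$|x^+|_P^r\le\rho_2|x|_P^r+C(|v|^r+\sigma^r).$$
Put $\tilde h:=h-|x|_P^r$. On a sufficiently small set $\mathcal N=\{|x|\le\varrho,\ |u|\le\varrho\}$, which depends on $\eta$, equation (22) implies
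$$L(x,u)+\mathbb E\tilde h(x^+)-\tilde h(x)\ge\gamma+\tfrac{1-\eta}2|v|_G^2-C\sigma^r.\tag{23}$$
We may also assume that $|x|^2/C-C\sigma^2\le\tilde h(x)\le C(|x|^2+\sigma^2)$ for $|x|\le\varrho$.

Choose $\tau_1>0$ so small that $L\ge3\tau_1$ outside $\mathcal N$, and that $\tilde h>\tau_1$ on $|x|=\varrho$ for all small $\sigma$. Define $\hat h:=\min\{\tilde h,\tau_1\}$ for $|x|\le\varrho$, and $\hat h:=\tau_1$ elsewhere. This function is Lipschitz uniformly in $\sigma$, and $-C\sigma^2\le\hat h\le\tau_1$. We bound
$$W:=L(x,u)+\mathbb E\hat h(x^+)-\hat h(x)$$
in three cases.

a) If $(x,u)\notin\mathcal N$, then $W\ge2\tau_1-C\sigma^2$.

b) Let $(x,u)\in\mathcal N$, and let $\hat h<\tau_1$ on the closed ball of radius $\sigma$ about $f(x,u)$. Then $\hat h(x^+)=\tilde h(x^+)$ and $\hat h(x)\le\tilde h(x)$. So $W$ is at least the right-hand side of (23).

c) Let $(x,u)\in\mathcal N$, and let $\hat h=\tau_1$ somewhere on that ball. Then $\hat h(x^+)\ge\tau_1-C\sigma$. Moreover, $f(x,u)$ is bounded away from zero, so $L(x,u)\ge2\tau_2$ for some $\tau_2>0$ independent of $\sigma$. Thus $W\ge2\tau_2-C\sigma$.

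Put $\tau:=\min\{\tau_1,\tau_2,\varrho\}$. Since $\gamma=O(\sigma^2)$, for small $\sigma$ and all $(x,u)$ we obtain
$$W\ge\gamma+\mathbf 1_{|x|\le\tau}\min\big\{\tfrac{1-\eta}2|v|_G^2,\ \tau\big\}-C\sigma^r .$$
Because $\hat h$ is bounded, averaging along the trajectory of an arbitrary controller proves (b). ∎
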